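# How Many Expert Labels per State Does f-Divergence Minimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select, from a finite class of stochastic policies, the one closest in trajectory $f$-divergence to an arbitrary expert that can only be sampled. There are $A\ge3$ actions, the horizon is $T$, and the state space may be arbitrarily large. The learner may draw $m$ independent expert labels at a visited state and must return a member of the class. For every bounded divergence with non-increasing $f''$, and for $m^2\ge AT$, we show that the minimax excess divergence with unlimited data is $\Theta(\omega_f(AT/m^2))$. The function $\omega_f$ is explicit and the constants are universal. With polynomial data and $m\ge AT$, the rate is $\omega_f(AT/m)$ up to a logarithmic factor. For reverse KL with per-step probability ratios at most $K\ge4$, the rate with $N$ queries is $\Theta(KAT/(m\min\{m,\log N\}))$, provided $N$ is polynomially large and this quantity is at most $T$. Finally, when action probabilities are bounded below, a fixed $m$ permits arbitrarily accurate minimization exactly when $f$ is a multiple of $u\log u$ plus a polynomial of degree at most $m$. With one label per state, only the KL divergence of behavior cloning qualifies.

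**Keywords:** imitation learning, $f$-divergences, minimax rates

## 1 Introduction

We consider a learner whose policy class cannot represent the expert. Ke et al. [1] proposed to decide what such a learner should give up by choosing an $f$-divergence between trajectory distributions and minimizing it. They argued that mode-seeking choices, reverse KL above all, keep the learner on behavior that the expert actually shows. They also observed that these divergences are hard to measure, and suggested that minimizing them may be easier. How much access to the expert does minimization take?

Picture two drivers on a road where no situation recurs. The first swerves with probability one half in every situation. The second always swerves in an unpredictable half of the situations and never in the rest. Their demonstrations have the same law. Yet a policy that always swerves imitates a mode of the first driver, while half of its actions are ones the second would never take. To tell the drivers apart, we must ask again *in the same situation*.

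The relevant resource is therefore the number $m$ of labels per state. Counting labels resolves an action probability down to about $1/m$. Pooling over many states improves this to $1/m^2$, and no further. An episode offers about $AT$ choices, so a total probability of $AT/m$ or $AT/m^2$ stays unresolved. We show that this quantity governs the whole family of bounded divergences.

Our contributions are as follows. All lower bounds assume $A\ge3$ and concern learners that return a member of the policy class.

1. We give an estimator of the trajectory divergence from relabeled demonstrations, and a lower bound against all adaptive learners. For bounded divergences with non-increasing $f''$, the two match up to universal constants with unlimited data ($m^2\ge AT$). They match up to a logarithm with polynomial data ($m\ge AT$). In both regimes, minimizing is as hard as measuring (Section 4).
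2. For reverse KL under a per-step ratio bound, we determine the joint dependence on labels and queries up to universal constants, once the query budget is polynomially large and the excess per step is at most of constant order (Section 5).
3. We classify the divergences that a fixed number of labels can minimize to arbitrary accuracy, when action probabilities are bounded below (Section 6).

## 2 Related Work

The divergence view of imitation is due to [1, 4] and covers behavior cloning and GAIL [2]. When the class contains the expert, behavior cloning has horizon-free guarantees [5]. Under misspecification, Rohatgi et al. [6] use $\rho$-estimators [7] to come within a constant *factor* of the best Hellinger distance. For total variation, the optimal factors in density estimation are known [8]. Such guarantees say little when every policy is far from the expert, which is the situation that motivates mode-seeking. We ask for small *additive* excess.

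The closest work is that of Liu, Wei and Zimmert [9]. They obtain minimax approximation factors for reverse-KL distillation when the teacher reveals action *probabilities*. Our expert reveals only samples. Other recent work explains when on-policy interaction [3] helps with noisy or misspecified experts [10, 11]. Our lower bounds already allow such interaction.

Repeated labels have been used to detect hallucinations [12] and to decompose uncertainty [13]. Chew Chia et al. [14] query a robot demonstrator several times per state and leave the best number of queries open. Kimpara et al. [15] characterize, in terms of polynomials, the divergences that have unbiased sample-based losses. Theorem 4 is an analogue for minimization by arbitrary algorithms.

Our tools have several sources:

- Polynomial approximation paired with moment matching is the standard method for estimating functionals of one discrete distribution [16, 17].
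- The gain from pooling binomial observations appears in [18].
- The spectral calculation in Lemma 2 is classical [19] and was recently used for binomial mixtures in [20, 21].
- Positive polynomial operators like that of Lemma 2 go back to Gavrea [22].
- The nodes in Lemma 3 adapt Špalek's dual polynomial [23].

What is new is the treatment of whole trajectories and of all bounded $f$ at once, with sharp dependence on the horizon and the number of actions.

## 3 Problem Formulation

*Preliminaries.* We use a finite MDP with $A$ actions, horizon $T$ and no reward. A policy $\pi$ induces a law $\rho_\pi$ on trajectories $\tau=(s_0,a_1,s_1,\dots,a_T,s_T)$. The expert $\pi^*$ is an arbitrary stochastic policy with trajectory law $\rho^*$. The learner is given a finite class $\Pi$ of stochastic policies. The symbols $c,C,\lesssim,\asymp$ involve only universal constants, which in particular do not depend on $f$.

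*The divergences.* Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Put $f(0)=\lim_{u\to0}f(u)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. Define

$$D_f(\rho^*,\rho_\pi)=\sum_\tau\rho_\pi(\tau)\,f\big(\rho^*(\tau)/\rho_\pi(\tau)\big),$$

with the convention $0f(p/0)=pf'(\infty)$. We call $f$ *bounded* if $f(0)$ and $f'(\infty)$ are finite. We call it *regular* if, in addition, $f'$ is concave, that is, $f''$ is non-increasing.

For bounded $f$, let $\gamma$ be the nonnegative measure $f''$. Integrating twice gives $f(u)=f(0)+f'(\infty)u-\int\min\{u,v\}\,\gamma(dv)$. This yields the standard representation [24]

$$D_f(\rho^*,\rho_\pi)=f(0)+f'(\infty)-O(\pi),\qquad O(\pi)=\sum_\tau\int\min\{\rho^*(\tau),v\rho_\pi(\tau)\}\,\gamma(dv).\tag{1}$$

Minimizing the divergence thus means maximizing the *overlap* $O(\pi)$. Our rates are expressed through

$$B(u)=\int_{(0,u]}v\,\gamma(dv)=f(0)-f(u)+uf'(u+),\qquad \omega_f(\lambda)=\sup_{u>0}\ \min\{1,\lambda/u\}\,B(u).\tag{2}$$

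Equivalently, $\omega_f(\lambda)=\lambda\sup_{u\ge\lambda}B(u)/u$. The function $\omega_f$ is non-decreasing and $\omega_f(\lambda)/\lambda$ is non-increasing. Also $\omega_f(\lambda)\le\int\min\{v,\lambda\}\gamma(dv)$, which is finite and tends to $0$ with $\lambda$. The more sharply $f$ rises near $u=0$, where the learner does what the expert rarely does, the more slowly $\omega_f$ decays.

*Access to the expert.* An **$(m,N)$-learner** runs at most $N$ supervised episodes and chooses its own actions. On arriving at a state $s$, it may make one *query*, which returns $m$ independent *labels* drawn from $\pi^*(\cdot|s)$. It makes at most $N$ queries in total and returns some $\hat\pi\in\Pi$.

Our algorithms do not know the dynamics. Our lower bounds hold even if the learner knows them and can simulate unsupervised rollouts freely. Executing a label reproduces a demonstration, so offline methods and DAgger-style methods both use $m=1$.

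The *excess* of $\hat\pi$ is $D_f(\rho^*,\rho_{\hat\pi})-\min_{\pi\in\Pi}D_f(\rho^*,\rho_\pi)$. Fix $A$, $T$ and $H\ge2$. Let $\Gamma_f(m,N)$ be the minimax expected excess over all finite MDPs, all experts, and all classes with $|\Pi|\le H$. Let $\Gamma_f(m,\infty)$ be its limit as $N\to\infty$.

## 4 Minimizing a Bounded Divergence

### 4.1 Estimating the overlap

For a cutoff $\lambda\ge0$, define

$$g(r)=\int_{(\lambda,\infty)}\min\{1,vr\}\,\gamma(dv).$$

Up to the cutoff, $O(\pi)$ is the mean of $g(\prod_t\pi(a_t|s_{t-1})/x_t)$ over expert trajectories, where $x_t=\pi^*(a_t|s_{t-1})$. We do not know $x_t$, so we replace it by a surrogate.

**Definition 1.** A *surrogate of accuracy $\eta$* is a family of finite signed measures $\kappa_0,\dots,\kappa_{m-1}$ on a compact subset of $(0,\infty)$ with the following property. For each $x\in(0,1]$ and $J\sim\mathrm{Bin}(m-1,x)$, the measure $\mathbb E\kappa_J$ is the law of a random variable $Y$ with

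$$\mathbb E[1/Y]\le1/x,\qquad\mathbb E Y\le x+\eta.$$

We write $\|\kappa\|$ for the largest total variation norm of the $\kappa_j$.

**Algorithm 1.**

1. Run $n$ episodes. At each step, query and execute the first label $a_t$. Let $J_t$ count the other labels that equal $a_t$.
2. Give each $\pi\in\Pi$ the episode score
$$\mathrm{sc}(\pi)=\int g\Big(\prod_{t=1}^T\frac{\pi(a_t|s_{t-1})}{y_t}\Big)\,\kappa_{J_1}(dy_1)\cdots\kappa_{J_T}(dy_T).$$
3. Return the policy with the largest average score.

The simplest surrogate substitutes the observed frequency $y_t=(1+J_t)/m$.

**Lemma 1 (Proof in Appendix A).** *Let $f$ be bounded, and suppose $\gamma$ has a density with $vf''(v)\le G$ for almost all $v>\lambda$. Put $L=\gamma((\lambda,\infty))$ and suppose it is finite. Then $|\mathrm{sc}(\pi)|\le L\|\kappa\|^T$, and*

$$0\le O(\pi)-\mathbb E\,\mathrm{sc}(\pi)\le B(\lambda)+G\cdot AT\eta.$$

By (1), the resulting estimate of the divergence is biased upward. The variational objective of [1] is instead a lower bound.

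**Lemma 2 (Proof in Appendix A).** *The observed frequency is a surrogate with $\eta=1/m$ and $\|\kappa\|=1$. For each integer $0\le d\le m-1$, there is a surrogate with $\eta\le C/(d+1)^2$ and $\|\kappa\|^2\le2m\,e^{6d^2/m}$.*

**Theorem 1 (Proof in Appendix A).** *Let $f$ be regular. Put $\lambda=AT\eta$ and $L=f'(\infty)-f'(\lambda)$. The expected excess of Algorithm 1 is at most*

$$3\,\omega_f(\lambda)+2L\|\kappa\|^T\sqrt{2\log(2|\Pi|)/n}.$$

### 4.2 A matching lower bound

**Theorem 2 (Proof in Appendix B).** *Let $A\ge3$. For every bounded $f$ and all $T,m,N\ge1$,*

$$\Gamma_f(m,N)\ \ge\ c\,\omega_f\Big(\min\Big\{1,\ \frac{AT}{m\min\{m,\log(AN)\}}\Big\}\Big).$$

*If instead $f(0)=\infty$ and $f'(\infty)<\infty$, then $\Gamma_f(m,N)=\infty$. Both statements hold with two policies.*

The two theorems together give our main result.

**Corollary 1.** *Let $f$ be regular and not affine, and let $A\ge3$.*

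*(a) If $m^2\ge AT$, then* $\ \Gamma_f(m,\infty)\asymp\omega_f(AT/m^2)$.

*(b) Suppose $\lambda=AT/m\le1$, and put $L=f'(\infty)-f'(\lambda)$. If $N\ge T\lceil(L/\omega_f(\lambda))^2\log(2H)\rceil$, then*

$$\frac{\omega_f(AT/m)}{\log(AN)}\ \lesssim\ \Gamma_f(m,N)\ \lesssim\ \omega_f(AT/m).$$

*Proof.* For (a), use the surrogate with $d=m-1$ and let $n\to\infty$. For (b), use the observed frequency. The lower bounds follow from Theorem 2. In both parts, factors can be moved outside $\omega_f$ by the monotonicity properties after (2). ∎

The upper bounds estimate the divergence of every candidate. The lower bound concerns only a choice between two. Measuring and minimizing therefore have the same rate, up to the logarithm in (b).

### 4.3 Consequences for familiar divergences

Table 1 evaluates (2) for four regular divergences.

| Divergence | $f(u)$ | $\omega_f(\lambda)$ | Polynomial data | Unlimited data |
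|---|---|---|---|---|
| Jensen–Shannon | $u\log u-(1+u)\log\frac{1+u}2$ | $\log(1+\lambda)$ | $AT/\varepsilon$ | $\sqrt{AT/\varepsilon}$ |
| Squared Hellinger | $(1-\sqrt u)^2$ | $\sqrt\lambda$ | $AT/\varepsilon^2$ | $\sqrt{AT}/\varepsilon$ |
| Power, $0<\beta<1$ | $(1-u^\beta)/\beta$ | $\frac{1-\beta}\beta\lambda^\beta$ | $AT/\varepsilon^{1/\beta}$ | $\sqrt{AT/\varepsilon^{1/\beta}}$ |
| Skewed reverse KL, $\theta\le\frac12$ | $-\log(\theta+(1-\theta)u)$ | $\asymp\lambda/\theta$ for $\lambda\le\theta$ | $AT/(\theta\varepsilon)$ | $\sqrt{AT/(\theta\varepsilon)}$ |

**Table 1.** The last two columns give the order of the number of labels per state needed for a sufficiently small excess $\varepsilon$. The polynomial-data column is tight up to the factor $\log(AN)$. Constants in the third row depend on $\beta$.

The last two rows approach reverse KL as $\beta\to0$ or $\theta\to0$. They show what stronger mode-seeking costs in labels. With $m=1$, Theorem 2 gives excess at least $c\,\omega_f(1)$ for every $N$. This covers the methods of [1], GAIL and DAgger whenever they return a member of $\Pi$.

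*Divergences with kinks.* The threshold $m\approx\sqrt{AT}$ does not require regularity. For every fixed bounded non-affine $f$, including total variation, and $A\ge3$, we have $\Gamma_f(m,\infty)\to0$ if and only if $AT/m^2\to0$.

Necessity is Theorem 2. For sufficiency, smooth $\gamma$ by multiplying $v$ by an independent uniform factor in $[1,1+\delta]$. This changes every overlap by at most $\delta(f(0)+f'(\infty))$ and makes $G$ finite for every $\lambda>0$. Apply Lemma 1 with $\delta$ and $\lambda$ fixed and small.

## 5 Reverse KL

Reverse KL has $f(u)=-\log u$. By Theorem 2, no finite $m$ suffices without a further assumption. We assume that

$$\pi(a|s)\le K\pi^*(a|s)\quad\text{for all }\pi\in\Pi\text{ and all }s,a.\tag{3}$$

Reverse KL is a sum over time steps, which lets us remove the logarithmic gap.

**Theorem 3 (Proof in Appendix C).** *Let $A\ge3$, $K\ge4$ and $N\ge Am^7H^3$. Put $\ell=\min\{m,\log N\}$ and suppose $m\ell\ge KA$. Over instances that satisfy (3), the minimax expected excess of trajectory reverse KL is*

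$$\asymp\ \frac{KAT}{m\min\{m,\log N\}}.$$

The algorithm rolls out each candidate separately, which is why $N$ is polynomial in $H$.

Under the trajectory-level bound $\rho_\pi\le K\rho^*$ used in [9], relabeled demonstrations suffice. Algorithm 1 then has expected excess at most $KAT/m+4K\sqrt{2\log(2|\Pi|)/n}$ (Appendix C). This guarantee has approximation factor one and uses no teacher probabilities.

## 6 Divergences That Need Only a Fixed Number of Labels

Ke et al. remark that KL is the only divergence they can measure. We prove that it is also the only one that can be minimized from single labels. The result covers every convex $f$, bounded or not.

Fix $A\ge3$ and $T\ge1$. Call $f$ *minimizable with $m$ labels* if the following holds for all $c_0,\varepsilon>0$ and all $H$. For some finite $N$, an $(m,N)$-learner has expected excess at most $\varepsilon$ whenever $|\Pi|\le H$ and the expert and all candidates give every action probability at least $c_0$.

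**Theorem 4 (Proof in Appendix D).** *A convex $f$ is minimizable with $m$ labels if and only if $f(u)=a\,u\log u+P(u)$ for some real $a$ and some polynomial $P$ of degree at most $m$.*

One label thus permits only KL, and a second label adds $\chi^2$. Every non-affine $f$ on this list has $f(0)<\infty$ and $f'(\infty)=\infty$. These are mode-covering divergences.

## 7 Discussion

The choice of divergence is also a choice about data collection. For a bounded divergence, more episodes and on-policy queries cannot replace repeated labels. With polynomial data, the number of labels per state must grow almost linearly in $AT$.

Several questions remain open:

- Corollary 1(b) has a logarithmic gap. We close it only for reverse KL under (3).
- Our estimator for Corollary 1(a) uses a number of episodes exponential in $mT$. Theorem 2 forces only an exponential in $m$.
- For divergences with kinks, we obtain the threshold but not the exact rate.
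- The lower bounds do not cover learners that may leave $\Pi$. They also use experts that vary arbitrarily between states, and smoothness could let nearby states act as repeated labels.

Our results are statistical, and the algorithms enumerate $\Pi$.

## Appendix A: Estimating the Overlap from Repeated Labels

**Proof of Lemma 1.** The bound on the score follows from $0\le g\le L$.

The part of $O(\pi)$ with $v\le\lambda$ lies in $[0,B(\lambda)]$. The rest equals $\mathbb E_{\tau\sim\rho^*}\,g(r)$, where $r=\prod_t\pi(a_t|s_{t-1})/x_t$.

Given $\tau$, the counts $J_t\sim\mathrm{Bin}(m-1,x_t)$ are independent. The conditional mean of the score is therefore $\mathbb E\,g(r/W)$, where $W=\prod_tY_t/x_t$ and the $Y_t$ are independent. In particular, $\mathbb E[1/W]\le1$. Since $g$ is concave and non-decreasing,

$$\mathbb E\,g(r/W)\le g(r).$$

For the other direction, assume $r>0$, as the case $r=0$ is trivial. The function

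$$\psi(w)=w\,g(r/w)=\int_{(\lambda,\infty)}\min\{w,vr\}\,\gamma(dv)$$

satisfies $\psi''(w)\ge-G/w$. Hence $\chi(w)=\psi(w)+Gw\log w$ is convex, and $\chi(0)=0$.

Let $W'$ have law $w^{-1}\Pr(W\in dw)$ on $(0,\infty)$, with the remaining mass at $0$. This is a probability law because $\mathbb E[1/W]\le1$, and it has mean $1$. Jensen's inequality gives

$$\mathbb E[g(r/W)+G\log W]=\mathbb E\,\chi(W')\ge\chi(1)=g(r).$$

Finally, $\mathbb E\log W\le\sum_t(\mathbb EY_t/x_t-1)\le\eta\sum_t1/x_t$. Under the expert, $\mathbb E[1/x_t\mid s_{t-1}]\le A$. Averaging over $\tau$ proves the lemma. ∎

**Proof of Lemma 2.** For $Y=(1+J)/m$, we have $\mathbb E[1/Y]=(1-(1-x)^m)/x$ and $\mathbb EY\le x+1/m$. This proves the first claim. We prove the second in three steps.

*The random variable.* Put $h=\lfloor d/3\rfloor+1$. Let $\Theta\in[-\pi,\pi]$ have density proportional to $(\sin(h\theta/2)/\sin(\theta/2))^6$, an even trigonometric polynomial of degree at most $d$. This expression is at most $\min\{h,\pi/|\theta|\}^6$, and its integral is at least $ch^5$. Hence

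$$\sigma:=(\mathbb E\Theta^4)^{1/2}\le C/(d+1)^2,\qquad\mathbb E\Theta^2\le\sigma.$$

Write $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Set

$$Z=\sin^2\big((\theta+\Theta)/2\big),\qquad s=3\sigma,\qquad Y=Z+s.$$

For bounded measurable $F$, the mean $\mathbb EF(Y)$ is an even trigonometric polynomial in $\theta$ of degree at most $d$. It is therefore a polynomial in $x$ of degree at most $d$.

Expanding in the Bernstein basis of degree $m-1$ gives signed measures $\kappa_j$ such that $\mathbb E\kappa_J$ is the law of $Y$. Each $\kappa_j$ is a fixed linear combination of the laws of $Y$ at $m$ distinct values of $x$.

*Accuracy.* We have $\mathbb EZ-x=\frac12(1-\mathbb E\cos\Theta)\cos\theta$. Thus $|\mathbb EZ-x|\le\sigma/4$ and $\mathbb EY\le x+2s$.

Next, $|\sqrt Z-\sqrt x|\le|\Theta|/2$ implies $(Z-x)^2\le2\Theta^2Z+\Theta^4/8$. Therefore

$$\mathbb E\frac{(Z-x)^2}{Y}\le2\sigma+\frac{\sigma}{24}.$$

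Take expectations in the identity

$$\frac{x+s}{Y}=1-\frac{Z-x}{x+s}+\frac{(Z-x)^2}{(x+s)Y}.$$

This gives $\mathbb E[(x+s)/Y]\le1+s/(x+s)$, and so $\mathbb E[x/Y]\le x(x+2s)/(x+s)^2\le1$. We may take $\eta=2s$.

*Norm.* Put $m'=m-1$. It suffices to bound the degree-$m'$ Bernstein coefficients $z(j)$ of a polynomial $P$ of degree at most $d$ with $|P|\le1$ on $[0,1]$.

Give $x$ the law $\mathrm{Beta}(\frac12,\frac12)$, with orthonormal polynomials $e_l$, and let $J\mid x\sim\mathrm{Bin}(m',x)$. The operator $P\mapsto\mathbb E[\,\mathbb E[P(x)\mid J]\mid x\,]$ is self-adjoint. The posterior moments are

$$\mathbb E[x^l\mid J]=\prod_{i=0}^{l-1}\frac{J+\frac12+i}{m'+1+i}.$$

For $l\le m'$, the operator therefore maps $x^l$ to $x^l/V_l$ plus terms of lower degree, where

$$V_l=\prod_{i=1}^l\frac{m'+i}{m'-i+1}.$$

So $e_l$ is an eigenfunction with eigenvalue $1/V_l$. The functions $Q_l(J)=V_l\,\mathbb E[e_l(x)\mid J]$ are unbiased for $e_l(x)$, and $\mathbb E\,Q_lQ_{l'}=V_l\mathbf 1\{l=l'\}$.

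Write $P=\sum_{l\le d}a_le_l$, so that $\sum a_l^2\le1$. Then $z=\sum a_lQ_l$ and $\mathbb E\,z(J)^2\le V_d$. Using $\binom{2j}j\ge4^j/(2\sqrt j)$ for $j\ge1$, we also have

$$\Pr(J=j)=4^{-m'}\binom{2j}j\binom{2m'-2j}{m'-j}\ge\frac1{2m}.$$

Hence $z(j)^2\le2mV_d$. If $d\le m/2$, then $\log V_d\le d^2/(m-d)\le2d^2/m$. Otherwise $V_d\le4^m\le e^{6d^2/m}$. ∎

**Proof of Theorem 1.** Since $f''$ is non-increasing, $B(v)\ge v^2f''(v)/2$. We may therefore take $G=2\omega_f(\lambda)/\lambda$ in Lemma 1. As $B(\lambda)\le\omega_f(\lambda)$, the bias lies in $[0,3\omega_f(\lambda)]$.

By Hoeffding's lemma, the largest deviation of an average score from its mean has expectation at most $L\|\kappa\|^T\sqrt{2\log(2|\Pi|)/n}$. The excess is at most the bias bound plus twice this deviation. ∎

## Appendix B: Lower Bound for Bounded Divergences

### B.1 Two priors with matching moments

Fix $R=2^{22}$.

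**Lemma 3.** *For each $k\ge1$, there are finitely supported probability measures $\mu,\nu$ on $[0,Rk^2]$ and a number $Z\in[2,4]$ such that:*

1. *The first $k$ moments of $\mu$ and $\nu$ agree, and their means sum to at most $5$.*
2. *$\mu(\{0\})>0$ and $\nu(\{0\})=0$.*
3. *The function $\Phi(s)=Z\int(z-s)_+\,d(\mu-\nu)(z)=-Z\int\min\{z,s\}\,d(\mu-\nu)(z)$ satisfies*
$$\Phi(s)=s\quad(0\le s\le1),\qquad\Phi(s)\ge-\frac{16}{\sqrt{Rs}}\quad(s\ge1).$$

*Proof.* Put $U(z)=\prod_{i=1}^k(1-z/(Ri^2))$ and $\Omega(z)=z(z-1)(z-2)U(z)$. Give each root $z$ of $\Omega$ the weight $w(z)=2/\Omega'(z)$. These are proportional to divided-difference weights on $k+3$ nodes, so they annihilate all polynomials of degree at most $k+1$.

We have $w(0)=1$, $w(1)=-2/U(1)$ and $w(2)=1/U(2)$, where $U(1),U(2)\in[\frac12,1]$. At $z=Ri^2$,

$$|zU'(z)|=\prod_{j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(k-i)!\,(k+i)!}{2\,k!^2}\ge\frac12.$$

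Hence $|w(z)|\le4/((z-1)(z-2))\le8/z^2$ at these nodes. It follows that $\sum|w(z)|\le8$ and $\sum z|w(z)|\le9$.

Write $w=Z(\mu-\nu)$ by normalizing its positive and negative parts. Then $2\le w(0)+w(2)\le Z\le4$, and claims 1 and 2 follow.

Since $w$ annihilates affine functions, the two formulas for $\Phi$ agree, and both equal $\sum_zw(z)(s-z)_+$. This is $s$ on $[0,1]$. For $s\ge1$, drop the nonnegative term at $z=2$ from the first formula. The bound $\sum_{i>a}i^{-2}\le2/a$ then gives

$$\Phi(s)\ge-\sum_{i>\sqrt{s/R}}\frac8{Ri^2}\ge-\frac{16}{\sqrt{Rs}}.\qquad∎$$

From now on, set

$$k=\min\{m,\lceil\log_2(2AN)\rceil\},\qquad p=\frac1{12Rmk}.\tag{4}$$

Under either prior, $y=pz$ lies in $[0,k/(12m)]$.

**Lemma 4.** *Suppose the expert's action distribution at a state depends on at most $A$ independent variables $y=pz$. Suppose it is affine in each variable separately, with slope of $\ell_1$ norm at most $2$. Interchanging the priors $\mu$ and $\nu$ of these variables changes the law of the $m$ labels by at most $1/(4N)$ in total variation.*

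*Proof.* Change one prior at a time, conditioning on the other variables. The action distribution is then $x^0+y\xi$, where $x^0$ is a probability vector and $\|\xi\|_1\le2$.

The law of the labels is $(x^0+y\xi)^{\otimes m}$. The coefficient of $y^i$ has $\ell_1$ norm at most $\binom mi2^i$, and terms with $i\le k$ have the same mean under both priors. If $k=m$, nothing changes. Otherwise, the change in $\ell_1$ norm is at most

$$\sum_{i>k}\binom mi\Big(\frac k{6m}\Big)^i\le\sum_{i>k}\Big(\frac{ek}{6i}\Big)^i\le2^{-k}\le\frac1{2AN}.$$

Sum over the variables and divide by two. ∎

### B.2 Reduction to testing

All our hard instances have two policies and two priors over experts, called *worlds*. They are built from $S$ independent copies of one gadget, and we let $S\to\infty$. We will verify two conditions:

- **(i)** The laws of the learner's transcript in the two worlds are within $1/4+o(1)$ in total variation.
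- **(ii)** Each world favors a different policy, by a divergence gap that converges in probability to a limit of at least $\Delta>0$.

Choose the world uniformly. By (i), the learner returns the wrong policy with probability at least $3/8-o(1)$. The excess is nonnegative, so by (ii) its mean is at least $\Delta/3$ for large $S$. Some fixed expert therefore has expected excess at least $\Delta/3$.

Lemma 4 supplies (i) whenever the expert is drawn independently across states and copies are reached uniformly at random. With probability $1-o(1)$, no copy is entered twice during the supervised episodes. The at most $N$ answers can then be coupled one query at a time, even for an adaptive learner.

### B.3 Proof of Theorem 2

Assume $f$ is bounded and not affine, since otherwise $\omega_f=0$.

*The MDP.* The initial state selects one of $S$ chains of length $T$ uniformly. Action $0$ continues along the chain. Every other action exits to an absorbing state, where the expert and both policies play $0$. A trajectory within a chain is thus determined by the exit it takes, if any.

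Group the exits at each step into $\lfloor(A-1)/2\rfloor$ pairs, each with a left and a right member. Order the pairs along the chain and activate the first

$$M=\min\big\{T\lfloor(A-1)/2\rfloor,\ \lfloor1/(20p)\rfloor\big\}.$$

Put $\lambda=Mp$. Then

$$c\min\{1,AT/(mk)\}\le\lambda\le1/20.\tag{5}$$

*The expert.* For each chain and each active pair $i$, draw $z_i$ and $z_i'$ independently. In world R, $z_i\sim\mu$ and $z_i'\sim\nu$. In world L the priors are interchanged.

At a given state, the expert goes through that step's active pairs in order. On reaching pair $i$, it takes the left exit with probability $pz_i$, takes the right exit with probability $pz_i'$, and otherwise moves to the next pair. If it takes no exit, it plays $0$.

This stick-breaking rule always gives a probability vector, and it is affine in each variable with slope at most $2$. Lemma 4 gives (i).

Within a chain, the trajectories that leave through pair $i$ have expert probabilities $W_ipz_i$ and $W_ipz_i'$, where

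$$W_i=\prod_{j<i}(1-pz_j-pz_j')\in(0,1].$$

The factor $W_i$ is independent of $(z_i,z_i')$. Also $\mathbb E[1-W_i]\le5Mp\le1/4$, so $\Pr(W_i\ge\frac12)\ge\frac12$.

*The policies.* Let $G=\omega_f(\lambda)/\lambda$, so that $B(u)\le G\max\{u,\lambda\}$ for all $u$. Choose $u_0\ge\lambda$ with $B(u_0)\ge Gu_0/2$. Put $b=2u_0$ and $q=p/b$, so that $Mq\le1/2$.

Policy $\pi_L$ leaves through each active left exit with total probability $q$, and otherwise never exits. Policy $\pi_R$ does the same with the right exits. Both are Markov policies on the chains.

*The gap.* The two policies give the same mass to the trajectory that never exits, so its contribution to (1) cancels. In world R, Lemma 3 gives

$$\mathbb E[O(\pi_R)-O(\pi_L)]=\frac1Z\sum_{i=1}^M\mathbb E\Big[W_ip\int\Phi\Big(\frac v{W_ib}\Big)\gamma(dv)\Big].\tag{6}$$

Fix $W=W_i$ and split the integral at $v=Wb$.

The range $v\le Wb$ contributes exactly $(p/b)B(Wb)$. This is nonnegative, and it is at least $pG/4$ when $W\ge\frac12$. Its mean is therefore at least $pG/8$.

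For $j\ge0$, the interval $I_j=(2^jWb,\,2^{j+1}Wb]$ satisfies

$$\gamma(I_j)\le\frac{B(2^{j+1}Wb)}{2^jWb}\le\frac{2G}W,$$

because $b\ge\lambda$ and $W\le1$. The range $v>Wb$ therefore contributes at least

$$-\frac{32\,pG}{\sqrt R}\sum_{j\ge0}2^{-j/2}\ \ge\ -\frac{pG}{16}.$$

Thus (6) is at least $MpG/64=\omega_f(\lambda)/64$. World L is symmetric. The realized gap is an average of $S$ independent, identically distributed bounded terms, so (ii) holds with $\Delta=\omega_f(\lambda)/64$. Combining this with (4), (5) and the monotonicity properties of $\omega_f$ proves the bound.

Now suppose $f(0)=\infty$ and $f'(\infty)<\infty$. Use the same instance with $M=1$ and $q=1/2$. By claim 2 of Lemma 3, the policy that uses the exits with prior $\nu$ has finite divergence. The other has infinite divergence as soon as one chain draws $z=0$, which happens with probability tending to one. The learner returns that policy with positive probability. The prior has finite support, so some expert has infinite expected excess. ∎

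## Appendix C: Reverse KL

**Upper bound in Theorem 3.** Let $f_K$ equal $-\log u$ for $u\ge1/K$, continued below $1/K$ by its second-order Taylor polynomial. Then $f_K''(v)=\min\{K^2,v^{-2}\}$. Lemma 1 applies to $f_K$ with $\lambda=0$, $G=K$ and $L=2K$.

Under (3), the reverse KL between the action distributions at a state equals their $f_K$-divergence. Apply Lemma 1 with horizon one at that state. A single query then estimates the local reverse KL as $f_K(0)-\mathrm{sc}(\pi)$, with bias in $[0,KA\eta]$ and $|\mathrm{sc}(\pi)|\le2K\|\kappa\|$.

By the chain rule, trajectory reverse KL is $T$ times the mean local reverse KL at a uniformly random step of the candidate's own rollout. Roll out each candidate $n=\lfloor N/|\Pi|\rfloor$ times, query at one uniformly random step of each rollout, and return the candidate with the largest average score. As in Theorem 1, the expected excess is at most

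$$KAT\eta+4KT\|\kappa\|\sqrt{2\log(2|\Pi|)/n}.$$

Take $d=\lfloor\sqrt{m\ell/24}\rfloor\le m-1$ in Lemma 2. Then $\eta\lesssim1/(m\ell)$ and $\|\kappa\|^2\le2mN^{1/4}$. Since $N\ge m^7H^3$, the second term is

$$\lesssim KT\sqrt m\,HN^{-3/8}\le KT/m^2\le KT/(m\ell).$$

This proves the upper bound.

If instead $\rho_\pi\le K\rho^*$ for all $\pi\in\Pi$, then trajectory reverse KL equals the trajectory $f_K$-divergence. Lemma 1 with the observed frequency gives the second guarantee of Section 5.

**Lower bound in Theorem 3.** Take $k$ and $p$ from (4). Since $N\ge8A$, we have $\ell\le k\le3\ell$.

At every step, let the state be uniform on $S$ states, regardless of the action. At each state use $M=\lfloor(A-1)/2\rfloor$ pairs, with $z_i,z_i',W_i$ and the two worlds as in Appendix B.3. The expert gives the members of pair $i$ the probabilities

$$\tfrac p2(1+W_iz_i)\quad\text{and}\quad\tfrac p2(1+W_iz_i'),$$

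and gives the remainder to action $0$. The assumption $m\ell\ge KA$ implies $Mp\le1/20$. Action $0$ therefore has probability at least $\frac12-Mp\ge\frac14$. Lemma 4 again gives (i).

Put $q=Kp/2$, so that $Mq\le1$. Policy $\pi_L$ gives probability $q$ to each left action and the remainder to action $0$. Define $\pi_R$ likewise. Since $K\ge4$, both satisfy (3).

The terms for action $0$ cancel between the two policies. In world R, the mean gap per step is

$$q\sum_{i=1}^M\mathbb E\big[\log(1+W_iz_i')-\log(1+W_iz_i)\big]=\frac qZ\sum_{i=1}^M\mathbb E\int_0^\infty\Phi(s)\,\frac{W_i^2}{(1+W_is)^2}\,ds,$$

by Taylor's formula with integral remainder.

The integral over $[0,1]$ is at least $(\log2-\frac12)W_i^2$. The integral over $[1,\infty)$ is at least $-16/\sqrt R=-1/128$. Since $\mathbb EW_i^2\ge(\mathbb EW_i)^2\ge9/16$, each expectation is at least $1/10$.

The trajectory gap is $T$ times an average over the $S$ states. Hence (ii) holds with $\Delta=TMq/40\gtrsim KAT/(m\ell)$. ∎

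## Appendix D: Classification of Minimizable Divergences

**Sufficiency in Theorem 4.** Suppose $f(u)=a\,u\log u+\sum_{j\le m}c_ju^j$. Up to a term that does not depend on $\pi$, the divergence is

$$-a\,\mathbb E_{\rho^*}\sum_t\log\pi(a_t|s_{t-1})+\sum_{j\le m}c_j\,\mathbb E_{\rho_\pi}\prod_t\Big(\frac{\pi^*(a_t|s_{t-1})}{\pi(a_t|s_{t-1})}\Big)^j.$$

Demonstrations estimate the first term. For the second, roll out $\pi$ and query at every step. Replace $\pi^*(a_t|s_{t-1})^j$ by the indicator that the first $j$ labels all equal $a_t$. These estimators are unbiased, and they are bounded in terms of $c_0$, $m$ and $T$. Hoeffding's inequality gives a finite $N$ that does not depend on the state space.

**Necessity in Theorem 4.** Suppose $f$ is minimizable with $m$ labels. Fix $q,q'$ in the open simplex of action distributions. We claim that

$$F(x)=D_f(x,q)-D_f(x,q')$$

is a polynomial of degree at most $m$ on the open simplex.

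If it is not, there is a finite set of points on which $F$ agrees with no such polynomial. Linear duality then gives probability measures $\mu,\nu$ on that set whose moments agree up to degree $m$ and for which $\Delta=\frac12\int F\,d(\mu-\nu)>0$.

Take $S$ initial states of each of two types, with a uniform initial distribution. After the first step, move to an absorbing state where the expert and both policies play uniformly. The first policy plays $q$ on type 1 and $q'$ on type 2. The second does the reverse.

In one world, draw the expert independently from $\mu$ at type-1 states and from $\nu$ at type-2 states. In the other world, interchange the priors. The $m$ labels at a fresh state have the same law in both worlds, and the divergence gap converges to $\pm\Delta$. All probabilities are bounded below by some $c_0>0$. Appendix B.2 gives expected excess at least $\Delta/3$ for every $N$, a contradiction. This proves the claim.

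Write $F(x)=\sum_a\varphi_a(x_a)$, where $\varphi_a(x)=q_af(x/q_a)-q_a'f(x/q_a')$. Use $x_2,\dots,x_A$ as coordinates on the simplex. In the sense of distributions,

$$\partial_2\partial_3F=\varphi_1''(1-x_2-\dots-x_A).$$

Hence $\varphi_1^{(m+1)}=0$ on $(0,1)$. In terms of $\Psi(u)=u^mf^{(m+1)}(u)$, this says

$$\Psi(x/q_1)=\Psi(x/q_1')\quad\text{on }0<x<1,\quad\text{for all }q_1,q_1'\in(0,1).$$

We may take $q_1$ and $q_1'$ arbitrarily small with any prescribed ratio. So $\Psi$ is invariant under every dilation of $(0,\infty)$, and is therefore constant. Thus $f^{(m+1)}$ is a multiple of $u^{-m}$.

Since $(u\log u)^{(m+1)}=(-1)^{m-1}(m-1)!\,u^{-m}$, the function $f$ is a multiple of $u\log u$ plus a polynomial of degree at most $m$. ∎
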